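# The Number of Extreme Nondominated Points of Random Multiobjective Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-sensitive algorithms for enumerating extreme nondominated points are commonly tested on assignment instances with random costs. We determine the size of the output when the costs are continuous. For every fixed number $d\ge2$ of objectives, an $n\times n$ instance whose cost coefficients are independent and uniform on $[0,1]$ has $\Theta((n^{3/4}\log n)^{d-1})$ extreme nondominated points in expectation. The number of faces of its upper image has the same order. So does the number of weighted-sum problems solved by the dual variant of Benson's algorithm, if confirmed extreme points are not tested again. The exponent $3/4$ comes from the optimal basis of a random assignment problem, which is a tree with paths of typical length $\mathcal O(\sqrt n)$. We also compare the growth rate with published experimental data.

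## 1 Introduction

A problem with several objectives is solved by listing trade-offs, and the length of this list limits what any algorithm can achieve. A standard example is the *multiobjective assignment problem*. Every edge $e$ of the complete bipartite graph with $n$ rows and $n$ columns has a cost vector $c_e\in\mathbb R^d$, and a perfect matching $M$ costs $c(M):=\sum_{e\in M}c_e$. The *upper image* is
$$\mathcal P:=\operatorname{conv}\{c(M)\mid M\text{ is a perfect matching}\}+\mathbb R^d_{\ge},$$
and its extreme points form the set $\mathcal Y_X$ of *extreme nondominated points*.

Bökler and Mutzel [3] proved that the dual variant of Benson's algorithm [9] enumerates $\mathcal Y_X$ in output polynomial time for fixed $d$. Their analysis bounds the number of faces of $\mathcal P$ by $\mathcal O(|\mathcal Y_X|^{\lfloor d/2\rfloor})$. They also computed $\mathcal Y_X$ for random assignment instances with up to six objectives. The counts they report are quite regular. For $d=3$, for instance, doubling $n$ from 40 to 80 multiplies the median count by 3.98.

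We ask which law governs the size of $\mathcal Y_X$ on random instances. The data invite the guess $n^{d-1}$. For continuous uniform costs, this guess turns out to be too large by a power of $n$.

**Previous Work.** In the worst case, $|\mathcal Y_X|$ is superpolynomial even for $d=2$, by Carstensen's construction for parametric shortest paths [7]. Random instances with more than two objectives have been studied experimentally in [3, 16, 17]. The smoothed bound of Brunsch and Röglin [5] applies to the whole Pareto-frontier and gives $\mathcal O(n^{4(d-1)})$ in our setting. Average-case lower bounds for other problems were derived from hyperplane arrangements in [4].

The closest result we know is due to Black and Criado [2]. They show that a uniformly random planar projection of the assignment polytope has between 4 and $\mathcal O(n^{3/2})$ vertices in expectation. They compare perimeter with edge length, and our volume argument can be seen as a higher-dimensional relative of this idea.

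We also use ideas from the single objective case. Conditioning on an optimal basis goes back to Karp and to Dyer, Frieze and McDiarmid [8]. Shortest-path potentials and the associated tree appear in Mordant's central limit theorem [15] and, in closely related forms, in [6, 10]. Bounds on dual variables via expansion are in the spirit of Frieze and Sorkin [11]. Alternating cycles of length about $\sqrt n$ were observed numerically for near-optimal random matchings by Houdayer and Martin [14]. Our counting formula is of Kac–Rice type (cf. [1]). We prove the versions of these tools that we need.

**Our Contributions.** By a *random instance* we mean one in which the vectors $c_e$ are independent and uniform on $[0,1]^d$. We determine the order of the output size, including its logarithmic factor.

**Theorem 1.** *Let $d\ge2$ be fixed. For a random instance, as $n\to\infty$,*
$$\mathbb E|\mathcal Y_X|=\Theta\big((n^{3/4}\log n)^{d-1}\big).$$
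*The expected numbers of facets and of all faces of $\mathcal P$ have the same order. Moreover, for every $\eta>0$ there is $C=C(d,\eta)$ such that, for large $n$, all three numbers are within a factor $C$ of $(n^{3/4}\log n)^{d-1}$ with probability at least $1-\eta$.*

Informally, the rate arises as follows. Neighboring extreme points typically differ by a cycle with about $\sqrt n$ edges. Signs alternate along the cycle, so it changes an objective by only $n^{1/4}$ edge costs, out of a total of $n$. This gives $n^{3/4}$ steps in each of $d-1$ directions. The picture repeats on $\log n$ scales for each of the $d-1$ ratios between the weights.

The theorem also determines the number of oracle calls of the dual Benson algorithm.

**Theorem 2.** *Let $d\ge2$ be fixed. Run the dual Benson algorithm on a random instance in exact arithmetic, without testing a confirmed extreme point again, and with any oracle that returns an optimal perfect matching. Almost surely, it adds no redundant inequality. The expected number of oracle calls is $\Theta((n^{3/4}\log n)^{d-1})$.*

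In Sec. 3 we study the optimal basis for one fixed weight vector. In Sec. 4 we integrate over the weights and prove both theorems. Sec. 5 returns to the data of [3].

## 2 Theoretical Preliminaries

Let $k:=d-1$, and write $z'$ for the first $k$ coordinates of $z\in\mathbb R^d$. We assume that $n$ is large. Hidden constants depend only on $d$ and on the order of the moment being estimated. A quantity is *negligible* if it is $\mathcal O(n^{-t})$ for every $t$, uniformly in the weights and edge sets involved. An event holds *with overwhelming probability* if its complement has negligible probability.

We use Hoeffding's inequality [13]. A sum of independent variables with ranges of lengths $l_i$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum l_i^2)$. In particular, its $r$-th absolute central moment is $\mathcal O((\sum l_i^2)^{r/2})$.

**Weighted Sums.** Let $W:=(0,1]^k\times\{1\}$. For $w\in W$, the scalar costs $X_e:=w^Tc_e$ have a distribution function $F$ with density
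$$f(x)=\operatorname{vol}\{z\in[0,1]^k\mid 0\le x-w'^Tz\le1\}\le1 .$$
For $x\le1$ the second constraint is void. Hence $f$ is nondecreasing on $[0,1]$, and scaling the set in the definition shows that $f(\lambda x)\le\lambda^kf(x)$ for $\lambda\ge1$ and $0\le\lambda x\le1$. It follows that $F$ is convex on $[0,1]$ and that $F(x)\le xf(x)\le dF(x)$ there.

The natural unit of cost is the number $\tau=\tau(w)$ with $F(\tau)=1/n$. Since $(x/d)^d\le F(x)\le x$ on $[0,1]$, we have
$$1/n\le\tau\le dn^{-1/d}.\tag{1}$$

**Bases.** Let $M(j)$ be the column matched to row $j$. For $i\ne j$ we regard the edge $(i,M(j))$ as an *arc* $i\to j$ between rows. A *basis* $B=(M,A)$ consists of a perfect matching $M$ and a spanning arborescence $A$ on the rows, directed away from row 1. Its edges form a spanning tree $T=M\cup A$ of the bipartite graph. We write $\pi(x)$ for the set of rows on the path from 1 to $x$ in $A$, including both ends.

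*Potentials* are vectors $u,v\in\mathbb R^n$ with $u_1=0$. For $e=(i,j)$ we put $p_e:=u_i+v_j$. The potentials of $B$ are defined by $p_e=X_e$ for $e\in T$. This linear correspondence and its inverse are integral, so its determinant is $\pm1$. The basis is *optimal* if $p_e\le X_e$ for all $e$. In that case the optimal matchings are exactly the perfect matchings consisting of *tight* edges, i.e., edges with $p_e=X_e$.

Give the arc $i\to j$ the length $X_{i,M(j)}-X_{j,M(j)}$. Then $B$ is optimal iff $M$ is optimal and $A$ is a shortest-path arborescence. So an optimal basis always exists. For independent continuous costs, almost surely no cycle has alternating sum zero, and then there is at most one optimal basis. This uniqueness persists if a fixed set of edges is deleted.

**Facets.** For $e\notin T$, let $g_e\in\mathbb R^d$ be the alternating sum of the cost vectors around the cycle of $T+e$, with positive sign at $e$. Thus $w^Tg_e=X_e-p_e$.

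An *augmented basis* $(B,S)$ is a basis together with a set $S$ of $k$ arcs outside $T$, each lying on a directed cycle of $A\cup S$. We let $G$ be the $k\times k$ matrix with rows $g_e'$, $e\in S$.

**Lemma 3.** *The following statements hold almost surely.*

*(i) For every nonzero $w\ge0$ there are at most $2^k$ optimal matchings, and their cost vectors belong to $\mathcal Y_X$.*

*(ii) Let $\sigma$ be a facet of $\mathcal P$ with normal $w\in W$, let $B$ be an optimal basis for $w$, and let $S$ be the set of tight edges outside $T$. Then $(B,S)$ is an augmented basis, $\det G\ne0$, and*
$$\sigma\subseteq c(M)+\sum_{e\in S}[0,1]\,g_e,\qquad \operatorname{vol}\{y'\mid y\in\sigma\}\ge|\det G|/k!\,.$$

*Proof.* Given the costs on a spanning tree, the vectors $g_e$ are independent and have densities. So almost surely, for every tree, all square submatrices of the matrix with rows $g_e$ are nonsingular.

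Let $w$ have support $I$, take an optimal basis, and let $S$ be the set of tight edges outside $T$. Then $|S|\le|I|-1$, and the vectors $g_e$, $e\in S$, remain linearly independent when restricted to $I$. An optimal matching with characteristic vector $x$ is determined by $x_S\in\{0,1\}^S$, and its cost is $c(M)+\sum_{e\in S}x_eg_e$.

Hence there are at most $2^k$ optimal matchings, and their costs restricted to $I$ are distinct and in convex position. Each is therefore the unique minimizer among them of a linear function of the coordinates in $I$. Adding a small positive multiple of the other coordinates exposes its cost vector within the face of $\mathcal P$ defined by $w$. This proves (i).

In (ii), $\sigma$ is the convex hull of the optimal cost vectors and has dimension $k$. So $|S|=k$, and the vectors $x_S$ span a full-dimensional 0/1-polytope, whose volume is at least $1/k!$. In particular, every $e\in S$ lies in an optimal matching $M'$. The component of $M\triangle M'$ containing $e$ gives a directed cycle of $A\cup S$. ∎

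## 3 The Optimal Basis for a Fixed Weight

Fix $w\in W$. For a basis $B$ and an edge set $S$ disjoint from $T$, define a measure on potentials by
$$d\mu_{w,B,S}:=\prod_{e\in T\cup S}f(p_e)\prod_{e\notin T\cup S}\big(1-F(p_e)\big)\,du_2\cdots du_n\,dv .$$
For $S=\emptyset$, it gives the probability that $B$ is optimal with potentials in a given set. For augmented bases, these measures will count facets. The aim of this section is to bound their total mass.

**The Potentials.** Let $m$ be the $\lceil n/2\rceil$-th largest entry of $u$. Put $a_i:=(u_i-m)/\tau$ and $b_j:=(v_j+m)/\tau$, so that $p_{ij}=\tau(a_i+b_j)$. For a sufficiently large constant $C_0\ge1$, we call potentials *regular* if

- (R1) $|\{i\mid |a_i|\ge z\}|\le6n\exp(-(z/C_0)^{1/3})$ for all $z\ge0$,
- (R2) $\sum_ia_i+\sum_jb_j\le C_0n$, and
- (R3) $a_i+b_j\le C_0\ln^3n$ for all $i,j$.

Condition (R1) depends only on $u$, and it implies $\sum_i(1+|a_i|)^k=\mathcal O(n)$.

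**Lemma 4.** *Fix a set $S$ of at most $k$ edges. With overwhelming probability, all potentials that satisfy $p_e\le X_e$ outside $S$ and $p_e\ge0$ on some perfect matching are regular.*

*Proof.* Let $\lambda_s:=1+\ln(n/s)$ and $t_s:=25\lambda_s^2$. Call an edge outside $S$ *$s$-cheap* if $X_e\le t_s\tau$. By convexity of $F$, this has probability at least $t_s/n$.

We claim that for every $s\le n/2$, any $s$ vertices on one side have more than $3s/2$ neighbors via $s$-cheap edges. If the neighbors lie in a given set of $\lfloor3s/2\rfloor$ vertices, then at least $sn/4-k\ge sn/5$ given edges outside $S$ are not $s$-cheap. So the claim fails for $s$ with probability at most
$$2\exp(3s\lambda_s-5s\lambda_s^2)\le2\exp(-2s\lambda_s^2)\le2\exp(-\ln^2n).$$
The last step uses $\ln n\le\lambda_s(1+\ln s)$ and $(1+\ln s)^2\le2s$. Assume from now on that the claim holds for all $s$.

Let $a_{(s)}$ be the $s$-th largest entry of $a$, with $s\le n/2$. An $s$-cheap neighbor $j$ of one of the top $s$ rows has $b_j\le t_s-a_{(s)}$. The row $i$ matched to $j$ has $a_i\ge-b_j\ge a_{(s)}-t_s$. Thus $a_{(s^*)}\ge a_{(s)}-t_s$ for some $s^*>3s/2$. After at most $3\lambda_s$ such steps the index exceeds $n/2$, where the entries are nonpositive. Therefore $a_{(s)}\le75\lambda_s^3$.

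Applying the claim to the columns matched to the bottom $s$ rows shows in the same way that the $s$-th smallest entry of $a$ is at least $-75\lambda_s^3$. Both bounds are trivial for $s>n/2$, and together they give (R1).

For $s\le n/2$, the top $s$ columns have an $s$-cheap neighbor $i$ with $a_i\ge-75\lambda_s^3$. So the $s$-th largest entry of $b$ is at most $100\lambda_s^3$. This gives (R3), and (R2) follows from $\sum_s\lambda_s^3=\mathcal O(n)$. ∎

**The Paths.** By (R3), regular potentials involve the cost distribution only below $1/2$, so we may change it above $1/2$. Let
$$q(z):=\frac{\tau f(x)}{1-F(x)},\qquad\text{where } x=\min\{\tau z,1/2\}.$$
The *modified costs* are independent and exceed $\tau z$ with probability $\exp(-\int_0^zq)$. Their distribution function agrees with $F$ up to $1/2$. By Sec. 2, $q$ is nondecreasing, vanishes for $z\le0$, and satisfies
$$\frac1n\le q(1)\le\frac{2d}n,\qquad q(\lambda z)\le2\lambda^kq(z)\quad(\lambda\ge1,\ z>0).\tag{2}$$

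We write $\mathbb E^*$ for expectation with respect to the optimal basis and its potentials under the modified costs. Paths will be measured so that rows with large potentials count more:
$$\alpha_j:=1+|a_j|+\max\{b_{M(j)},0\},\qquad Z_x:=\sum_{j\in\pi(x)}\alpha_j^d .$$
The following lemma is the main estimate. The idea is that a path of length $l$ admits about $l^2$ shortcuts, whereas there are at most $n$ ways to undo a shortcut.

**Lemma 5.** *Let $r\ge1$ be fixed. Then $\mathbb E^*[Z_x^r\mid u]=\mathcal O(n^{r/2})$, uniformly over all rows $x$ and all $u$ satisfying (R1).*

*Proof.* Condition on $u$ and also on $M$, and write $\|\cdot\|_r$ for the conditional $L^r$-norm. Put
$$\Lambda(b):=\sum_iq(a_i+b),\qquad\Psi(b):=\exp\Big(-\int_{-\infty}^b\Lambda\Big).$$
At least half of the $a_i$ are nonnegative. Hence (2) and (R1) give
$$\Lambda(b)\ge\tfrac12\quad(b\ge1),\qquad\Lambda(b)=\mathcal O\big((1+|b|)^k\big)\quad(b\in\mathbb R).\tag{3}$$

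The joint density of $(A,b)$ is proportional to $\prod_j\Psi(b_j)\prod_{(i,j)\in T}q(a_i+b_j)$. The neighbors of column $M(j)$ in $T$ are row $j$ and its parent $i$. So, given $A$, the variables $b_{M(j)}$ are independent, with densities proportional to
$$q(a_i+b)\,q(a_j+b)\,\Psi(b).\tag{4}$$
For the root, the first factor is absent. Let $K(a_i,a_j)$ denote the integral of (4). Then the probability of $A$ is proportional to $\prod_{(i\to j)\in A}K(a_i,a_j)$.

*Step 1: the column potentials.* Let $h:=1+|a_i|+|a_j|$, omitting $|a_i|$ for the root. For $z\ge1$, compare (4) at $2h+z$ with its value at any point of $[2h,2h+1]$. By (2) and (3), the ratio is at most $4(3+z)^{2k}e^{-(z-1)/2}$. A probability density is at most 1 somewhere on a unit interval, so this expression also bounds the normalized density at $2h+z$.

Thus, given $A$, the variable $\alpha_j^d$ has $L^r$-norm $\mathcal O(h^d)$. The parent of a row in $\pi(x)$ is also in $\pi(x)$, so Minkowski's inequality yields
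$$\|Z_x\|_r=\mathcal O(1)\,\Big\|\sum_{j\in\pi(x)}(1+|a_j|)^d\Big\|_r.\tag{5}$$

*Step 2: rows with close potentials.* We claim that there is $\kappa=\kappa(d)>0$ such that, for all $\rho\ge1$ and $t\in\mathbb R$,
$$K(\tilde s,t)\ge\kappa K(s,t)\qquad\text{if }|s|\le\rho\text{ and }|\tilde s-s|\le\delta:=\rho^{-k}.\tag{6}$$
By monotonicity we may take $\tilde s=s-\delta$. Write $K(s,t)=K_1+K_2$, where $K_1$ is the integral over $s+b\ge2\delta$ and $K_2$ is the integral over $0\le s+b<2\delta$.

On the first range, (2) gives $q(\tilde s+b)\ge2^{-d}q(s+b)$. So $K(\tilde s,t)\ge2^{-d}K_1$. On the second range $|b|\le\rho+2$, and (3) gives $\Psi(b+\delta)=\Omega(\Psi(b))$. A shift of the variable then shows
$$K(\tilde s,t)=\int q(s+b)\,q(t+b+\delta)\,\Psi(b+\delta)\,db=\Omega(K_2).$$
The two bounds prove (6).

*Step 3: shortcuts.* For every integer $\rho\ge1$, divide $\{s\mid\rho-1\le|s|<\rho\}$ into $2\rho^k$ intervals of length $\rho^{-k}$. Let $V$ be the set of rows $i$ with $a_i$ in one such interval, and let $N$ be the number of rows of $V$ in $\pi(x)\setminus\{x\}$. Put $l:=\lceil r\rceil$.

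Choose $2l$ of these $N$ rows, and call them $i_1,i_1^*,\dots,i_l,i_l^*$ in their order from the root. Let $j_t$ be the successor of $i_t^*$ on the path. For every $t$, replace the arc $i_t^*\to j_t$ by $i_t\to j_t$. Each new parent was an ancestor, so the result $\tilde A$ is an arborescence. By (6), its probability is at least $\kappa^l$ times that of $A$.

Both $A$ and the chosen rows can be recovered from $\tilde A$ and $(i_1^*,\dots,i_l^*)\in V^l$. Indeed, in $\tilde A$ the row $i_t$ is the last ancestor of $i_t^*$ on the path to $x$, and $j_t$ is its successor on that path. Summing over all $A$ and all choices gives
$$\kappa^l\,\mathbb E^*\Big[\binom N{2l}\,\Big|\,u,M\Big]\le|V|^l .$$
Since $\binom N{2l}\ge(N/2l)^{2l}$ for $N\ge2l$, the variable $|V\cap\pi(x)|$ has $L^r$-norm $\mathcal O(\sqrt{|V|})$.

Finally we sum over the intervals. By (5) and (R1),
$$\|Z_x\|_r=\mathcal O\Big(\sum_{\rho\ge1}\rho^{d+k}\sqrt{n\exp\big(-((\rho-1)/C_0)^{1/3}\big)}\Big)=\mathcal O(\sqrt n).\qquad∎$$

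**The Augmented Bases.** Let the arcs of $S$ have tails $x_1,\dots,x_k$, and put
$$\Pi:=\pi(x_1)\cup\dots\cup\pi(x_k),\qquad L:=\sum_{j\in\Pi}\alpha_j^d .$$
The head of every arc of $S$ lies in $\Pi$. This is because a directed cycle of $A\cup S$ continues from that head along $A$ until it reaches the tail of an arc of $S$. Short paths therefore leave few choices for $S$.

**Lemma 6.** *With sums taken over all augmented bases, $\sum\mu_{w,B,S}(\text{not regular})$ is negligible, and for every fixed $r\ge0$,*
$$\sum\int_{\text{regular}}L^r\,d\mu_{w,B,S}=\mathcal O\big(\tau^{-k}n^{(k+r)/2}\big).$$

*Proof.* Fix $S$ and bound its factors $f(p_e)$ by 1. Summing over $B$, we are left with at most the probability that the graph without $S$ has an optimal basis with irregular potentials. This is negligible by Lemma 4, and there are at most $n^{2k}$ sets $S$.

On regular potentials, $\mu_{w,B,S}$ has density $\tau^{-k}\prod_{e\in S}q(p_e/\tau)$ with respect to $\mu_{w,B,\emptyset}$, and the latter measure is unchanged by the modification of the costs. By (2), an arc $e=(x\to j)$ satisfies
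$$q(p_e/\tau)\le\frac{4d}n(1+|a_x|)^k\alpha_j^k .$$
Fix the tails and sum over the heads in $\Pi$. The second sum in the lemma is then at most
$$\Big(\frac{4d}{n\tau}\Big)^k\,\mathbb E^*\Big[\mathbf 1_{\text{(R1)}}\sum_{x_1,\dots,x_k}L^{k+r}\prod_{t=1}^k(1+|a_{x_t}|)^k\Big].$$
Since $L\le\sum_tZ_{x_t}$, Lemma 5 bounds the expectation of $L^{k+r}$ given $u$ by $\mathcal O(n^{(k+r)/2})$. The remaining sum over the tails is $\mathcal O(n^k)$ by (R1). ∎

## 4 Counting the Extreme Points

Let $\Sigma$ be the set of facets with a normal in $W$. To each $\sigma\in\Sigma$ we assign an augmented basis as in Lemma 3, by some fixed rule. We call $\sigma$ *regular* if the potentials of this basis are regular for the normal $w$ of $\sigma$.

Sums over facets can be bounded by integrals over the weights. In the next lemma, $\mathbb E_{w,p}$ denotes expectation when the vectors $c_e$, $e\in T\cup S$, are independent and uniform on the slices $\{z\in[0,1]^d\mid w^Tz=p_e\}$.

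**Lemma 7.** *Let $\varphi\ge0$ be a measurable function of $B,S,w,u,v$ and the cost vectors on $T\cup S$. Then*
$$\mathbb E\sum_{\sigma\in\Sigma}\frac{\varphi}{|\det G|}\le\int_W\sum_{(B,S)}\int\mathbb E_{w,p}[\varphi]\,d\mu_{w,B,S}\,dw'.$$

*Proof.* Almost surely, $(B,S)$ determines $w'$ through the equations $w^Tg_e=0$, $e\in S$. So it is assigned to at most one facet, and only if $w\in W$ and $B$ is optimal for $w$.

Fix $(B,S)$ and the vectors $c_e'$ for $e\in T\cup S$. For the remaining $2n-1+k$ coordinates of these edges, substitute
$$c_{e,d}=p_e-w'^Tc_e'.$$
This is a linear function of $(u_2,\dots,u_n,v,w')$. Replace the equation of each $e\in S$ by the alternating sum around its cycle, which reads $g_{e,d}=-w'^Tg_e'$. The system becomes block triangular, with determinant $\pm\det G$. This Jacobian cancels the denominator.

Each edge outside $T\cup S$ independently satisfies $X_e\ge p_e$ with probability $1-F(p_e)$. Integrating over $c_e'$ subject to $0\le c_{e,d}\le1$ gives the factor $f(p_e)$ times the uniform distribution on the slice. ∎

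We always have $|\det G|\le k!\,n^k$. Take $\varphi=|\det G|$ on irregular potentials and $\varphi=0$ otherwise. Lemmas 6 and 7 then show that *the expected number of irregular facets in $\Sigma$ is negligible*.

**The Upper Bound.** There cannot be many large facets, because their total volume is limited. There cannot be many small facets either, because each contributes a large term in Lemma 7. To combine these observations, put
$$R_i:=\min\{n,\,C_0n\tau/w_i\},\qquad J(\sigma):=\frac{|\det G|}{R_1\cdots R_k}.$$

A point $y$ of a regular facet satisfies $w^Ty\le C_0n\tau$ by (R2). Together with (1), this gives $R_i\ge\max\{1,y_i\}$. Moreover, $y$ is the lowest point of $\mathcal P$ above $y'$, so the projections of distinct facets overlap only in null sets. Lemma 3 therefore gives
$$\sum_{\sigma\text{ regular}}J(\sigma)\le k!\int_{[0,n]^k}\prod_{i=1}^k\frac{dy_i}{\max\{1,y_i\}}=k!\,(1+\ln n)^k.\tag{7}$$

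By (1), we also have $R_i/\tau\le C_0n\min\{n,1/w_i\}$. Apply Lemma 7 with $\varphi=R_1\cdots R_k$ on regular potentials and $\varphi=0$ otherwise, and then Lemma 6 with $r=0$. This yields
$$\mathbb E\sum_{\sigma\text{ regular}}\frac1{J(\sigma)}=\mathcal O(n^{3k/2})\int_W\prod_{i=1}^k\min\{n,1/w_i\}\,dw'=\mathcal O(n^{3k/2}\log^kn).\tag{8}$$

By the Cauchy–Schwarz inequality, the number of regular facets is at most $(\sum J)^{1/2}(\sum1/J)^{1/2}$. From (7), (8) and Jensen's inequality we obtain $\mathbb E|\Sigma|=\mathcal O(n^{3k/4}\log^kn)$.

After permuting the objectives, this covers all facets with a positive normal. A facet whose normal has support $I\subsetneq\{1,\dots,d\}$ projects onto a facet with a positive normal of the instance with objectives $I$. There is one such facet if $|I|=1$. Otherwise the bound just proved applies with fewer objectives.

By Lemma 3, every facet has at most $2^k$ extreme points. It has at most $d$ extreme directions, and hence $\mathcal O(1)$ faces. This proves all upper bounds in Theorem 1, with Markov's inequality giving the statement about probabilities.

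**The Lower Bound.** Call $\bar w\in W$ a *scale* if each of $\bar w_1,\dots,\bar w_k$ is a negative integer power of $3d$ and is at least $n^{-1/(2d)}$. There are $\Theta(\log^kn)$ scales. We will show that each is likely to contribute $\Omega(n^{3k/4})$ extreme points.

Fix a scale, and put $\bar\tau:=\tau(\bar w)$ and
$$\bar W:=\prod_{i=1}^k\Big[\frac{\bar w_i}{2d},\,2d\bar w_i\Big]\times\{1\}\subseteq W .$$
On $\bar W$ we have $\tau(w)=\Theta(\bar\tau)$. We rescale the objectives by $\hat y_i:=\bar w_iy_i/\bar\tau$, and we mark rescaled objects with a hat.

Let $w\in\bar W$ and $0<x\le C_0\tau(w)\ln^3n$. Then $x\le\min_iw_i$ by (1). So, given $w^Tc_e=x$, the vector $(w_ic_{e,i})_i$ is uniform on the simplex of nonnegative vectors with sum $x$. In particular,
$$w_ic_{e,i}\text{ lies in }[0,x]\text{ and has conditional mean }x/d.\tag{9}$$

We first show that the facets with normals in $\bar W$ cover a cone of directions of fixed size.

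**Lemma 8.** *There is $\varepsilon=\varepsilon(d)\in(0,1/4]$ such that the following holds with overwhelming probability. For every $z\in[1-\varepsilon,1+\varepsilon]^k\times\{1\}$, the first point $sz$ of the ray through $z$ that belongs to $\hat{\mathcal P}$ has $s\ge n/(16d)$. It lies in $\hat\sigma$ for a facet $\sigma$ with normal in $\bar W$.*

*Proof.* The number of edges with $\|\hat c_e\|_1\le1/4$ is binomial with mean at most $n/4$. By the Chernoff bound, it is at most $n/2$ with overwhelming probability. Then all points of $\hat{\mathcal P}$ have 1-norm at least $n/8$, which gives the bound on $s$.

For $t=1,\dots,d$, let $\ell^t$ be the vector with entry $1/2$ in position $t$ and entries 1 elsewhere. Let $y^t$ minimize it over $\hat{\mathcal P}$. In the original coordinates, $\ell^t$ is proportional to a weight $w\in\bar W$. Condition on all scalar costs for this weight, which almost surely determine the optimal matching. By Lemma 4, with overwhelming probability (9) applies to all its edges. Hoeffding's inequality then gives, with overwhelming probability,
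$$\ell_i^ty_i^t=\tfrac1d(\ell^t)^Ty^t+\mathcal O(n^{2/3})=\big(\tfrac1d+o(1)\big)(\ell^t)^Ty^t\qquad\text{for all }i,t .$$

Let $\ell\ge0$ be the normal of a facet of $\hat{\mathcal P}$ containing $sz$, with $\|\ell\|_1=1$. We have $\ell^Ty^t\ge s\,\ell^Tz$ and $(\ell^t)^Ty^t\le s\,(\ell^t)^Tz$. Dividing these inequalities gives
$$\frac{1+\ell_t}d+o(1)=\frac{\ell^Ty^t}{(\ell^t)^Ty^t}\ge\frac{\ell^Tz}{(\ell^t)^Tz}\ge\frac{1-\varepsilon}{(1+\varepsilon)(d-1/2)}.$$
For $\varepsilon=0$ this would say $\ell_t\ge1/(2d-1)-o(1)$. So for a small fixed $\varepsilon$ we have $\ell_t\ge1/(2d)$ for all $t$. All ratios $\ell_i/\ell_d$ thus lie in $[1/(2d),2d]$, as required. ∎

Next we bound the sizes of these facets. Put $\Gamma(\sigma):=\max_{e\in S}\|\hat g_e\|_\infty$. By Lemma 3, the diameter of $\hat\sigma$ in the maximum norm is at most $k\Gamma(\sigma)$.

**Lemma 9.** *The sum of $\Gamma(\sigma)^{k+1}$ over the regular facets with normals in $\bar W$ has expectation $\mathcal O(n^{k+1/4})$.*

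*Proof.* Fix $w\in\bar W$, an augmented basis, and regular potentials with $p>0$ on $T\cup S$. Other regular potentials carry no mass.

For $e\in S$, the cycle of $T+e$ uses only rows in $\Pi$ and columns matched to them. An edge $(i,M(j))$ has $p_{i,M(j)}\le\tau(\alpha_i+\alpha_j)$, so the squares of the values $p$ on the cycle sum to at most $8\tau^2L$. The alternating sum of these values is zero. By (9), $w_ig_{e,i}$ therefore has mean zero under $\mathbb E_{w,p}$. Hoeffding's inequality gives
$$\mathbb E_{w,p}[\Gamma^{2k+1}]=\mathcal O(L^{k+1/2}).$$

Also, $|\det G|\le k!\,\Gamma^k\bar\tau^k/\prod_i\bar w_i$, and $\bar W$ has volume $\mathcal O(\prod_i\bar w_i)$. Apply Lemma 7 with $\varphi=|\det G|\,\Gamma^{k+1}$, restricted to $\bar W$ and to regular potentials. By Lemma 6 with $r=k+1/2$, the result is $\mathcal O(n^{(2k+1/2)/2})$. ∎

*Proof of the lower bounds in Theorem 1.* Call a facet *large* if $\Gamma(\sigma)>\beta n^{1/4}$, for a constant $\beta$ to be chosen. With overwhelming probability, Lemma 8 applies and all facets in $\Sigma$ are regular.

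Suppose that the ray through $z$ enters $\hat{\mathcal P}$ in $\hat\sigma$. Then every $\hat y\in\hat\sigma$ satisfies
$$|\hat y_i-z_i\hat y_d|\le3k\Gamma(\sigma)\qquad(i=1,\dots,k).\tag{10}$$
Every entry point has last coordinate $\Omega(n)$. So the vectors $z'$ whose rays enter in $\hat\sigma$ form a set of volume $\mathcal O((\Gamma(\sigma)/n)^k)$. By Lemma 9,
$$\mathbb E\sum_{\sigma\text{ large}}(\Gamma(\sigma)/n)^k=\mathcal O(1/\beta),$$
where the sum is over regular facets with normals in $\bar W$. Choose $\beta=\beta(d,\eta)$ sufficiently large. Then, with probability at least $1-\eta/4$, at least half of the cube $[1-\varepsilon,1+\varepsilon]^k$ corresponds to rays that enter in a facet which is not large.

For such a ray, take an extreme point $y$ of that facet. We have $\hat y_d=\Omega(n)$, so by (10) the vector $\hat y'/\hat y_d$ is within $\mathcal O(\beta n^{-3/4})$ of $z'$. Covering half of the cube in this way requires $\Omega(n^{3k/4}/\beta^k)$ different extreme points.

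All these points satisfy $\bar w_iy_i/y_d\in[1/2,2]$ for every $i$. Since $3d>4$, no point is counted for two scales. By Markov's inequality, at least half of the scales succeed with probability at least $1-\eta/2$. In that case
$$|\mathcal Y_X|=\Omega(\beta^{-k}n^{3k/4}\log^kn).$$
Taking $\eta=1/2$ gives the bound on the expectation. Finally, $\mathcal P$ has at least $2^{-k}|\mathcal Y_X|$ facets by Lemma 3. ∎

**The Dual Benson Algorithm.** The algorithm maintains an outer approximation of a polyhedron $\mathcal D$. By the geometric duality theorem of Heyde and Löhne [12], the extreme points of $\mathcal D$ correspond bijectively to the facets of $\mathcal P$. Apart from the constraints on the weights, the facets of $\mathcal D$ correspond bijectively to the points of $\mathcal Y_X$. The first oracle call supplies an initial inequality. Each later call either confirms an extreme point of $\mathcal D$ or returns a cost vector whose inequality cuts off part of the approximation (see [3, Sec. 3]).

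*Proof of Theorem 2.* By Lemma 3, almost surely every cost vector returned belongs to $\mathcal Y_X$, however ties are broken. Each added inequality thus defines a new facet of $\mathcal D$. The number of calls is therefore at least $|\mathcal Y_X|$ and at most $|\mathcal Y_X|$ plus the number of facets of $\mathcal P$. Theorem 1 completes the proof. ∎

## 5 Comparison with the Computational Study

Table 1 divides the median values of $|\mathcal Y_X|$ reported in [3] by $(n^{3/4}\ln n)^{d-1}$. No parameter has been fitted.

**Table 1.** Median counts from [3, Table 1] and their quotients by $(n^{3/4}\ln n)^{d-1}$.

| $d$ | $n$ | Median | Quotient | $d$ | $n$ | Median | Quotient |
|---|---|---|---|---|---|---|---|
| 3 | 10 | 31.5 | 0.188 | 4 | 30 | 3646 | 0.044 |
| 3 | 20 | 150.5 | 0.187 | 4 | 70 | 48667 | 0.045 |
| 3 | 30 | 368.5 | 0.194 | 5 | 8 | 125.5 | 0.013 |
| 3 | 40 | 709 | 0.206 | 5 | 14 | 1228 | 0.009 |
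| 3 | 80 | 2819 | 0.205 | 5 | 20 | 5052.5 | 0.008 |
| 3 | 150 | 9626 | 0.209 | 6 | 6 | 75 | 0.0049 |
| 4 | 10 | 102.5 | 0.047 | 6 | 8 | 228 | 0.0024 |
| 4 | 15 | 453.5 | 0.052 | 6 | 12 | 1798 | 0.0017 |

For three and four objectives, the counts grow by factors of more than 300, while the quotients vary by less than 20%. For five and six objectives the instances are small, and the quotients are still decreasing. The formula also suggests why the data resemble $n^{d-1}$. On a doubly logarithmic plot, $n^{3/4}\ln n$ has slope $3/4+1/\ln n$, which equals 1 near $n=55$. The first part of Theorem 2 agrees with the observation in [3] that a lexicographic oracle hardly reduces the number of points found.

This comparison is only an illustration. The instances of [3] have integer costs between 1 and 20, and our theorems do not cover them. If that range is kept fixed as $n\to\infty$, the edges of cost $(1,\dots,1)$ contain a perfect matching with probability tending to one, and then $|\mathcal Y_X|=1$. We leave open how fast the range must grow for the rate of Theorem 1 to hold, and whether $\mathbb E|\mathcal Y_X|/(n^{3/4}\ln n)^{d-1}$ converges for continuous costs.
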